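\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\MLS}{\textnormal{\textsf{MLS}}\xspace}
\newcommand{\MLSI}{\textnormal{\textsf{MLSI}}\xspace}
\newcommand{\MLSQ}{\textnormal{\textsf{MLSQ}}\xspace}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rk}[1]{\mathsf{rk}(#1)}
\newcommand{\es}{\varnothing}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\mathfrak{t}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{On the Limits of Convexity for Set Operators\\ over Multi-Level Syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
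The Nelson-Oppen method needs no case splitting when the theories it combines are convex. Cantone, De Domenico, and Maugeri proved that Multi-Level Syllogistic (\MLS) is convex, and showed by separate examples that several set operators destroy this property. We prove that \MLS is maximal within a broad class of operators. Let $F$ be an everywhere defined set operator such that $u\in F(x_1,\dots,x_p)$ is expressed by a purely existential or a purely universal formula in $\in$ and $=$. More generally, it suffices that this relation, or its negation, is always witnessed by the membership graph of finitely many sets. Then \MLS extended with $F$ is convex if and only if $F$ is a Boolean term. The restriction on quantifiers is optimal, since one alternation allows non-Boolean operators that preserve convexity. In particular, we prove that \MLS remains convex when the domain, range, and image operators on Kuratowski pairs are all added to it.\\[.2cm]
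\textbf{Keywords:} convex theories, Nelson-Oppen combination, set operators, computable set theory.
\end{abstract}

\section*{Introduction}

Verification conditions often mix sets with numbers, lists, and other data. The method of Nelson and Oppen \cite{NO79} handles such formulae, for stably infinite theories with disjoint signatures, by letting the individual decision procedures exchange equalities between variables. Its cost depends on whether single equalities are all that needs to be exchanged.

A theory is \emph{convex} if a conjunction of its literals cannot imply a nonempty finite disjunction of equalities without implying one of the disjuncts. For convex theories no branching is needed, and polynomial-time procedures combine into a polynomial-time procedure \cite{Opp80}. In the other direction, Bodirsky and Greiner \cite{BG} proved that, for a large class of $\omega$-categorical theories, a failure of convexity makes the combined problem \textsf{NP}-hard.

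For pure sets, convexity was studied by Cantone, De Domenico, and Maugeri \cite{CDM21}. They established it for Multi-Level Syllogistic (\MLS), the unquantified language of membership, equality, and the Boolean operators introduced in \cite{FOS80}. They also showed that it is lost when one adds the singleton, the powerset, the general union, or a Cartesian product, and they conjectured that it survives the addition of the general intersection. This raises the question of which operators their theorem can accommodate. For constraints on flat sets, Bodirsky, Hils, and Krimkevich \cite{BHK} identified a maximal tractable language and characterized the Horn-definable relations by preservation under disjoint unions. Their constraints are Boolean combinations of Boolean equations, and so cannot look inside the members of a set.

\smallskip

In this paper, we answer the question for all total operators that are \emph{finitely witnessed}. This class comprises every total operator
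\[
F(x_1,\dots,x_p)=\{u\mid\theta(u,x_1,\dots,x_p)\}
\]
in which $\theta$ is a purely existential or purely universal formula in $\in$ and $=$, with any number of quantifiers. It also comprises the transitive closure operator. Our main result (Theorem~\ref{thm:main}) is that \emph{a finitely witnessed operator preserves the convexity of \MLS only if it is already a term of \MLS}. The singleton, powerset, and general union are special cases, and the conjecture on general intersection is refuted as a by-product. Cartesian products are not covered.

The hypothesis cannot be dropped. We prove that \MLS stays convex under all operators defined by connected conjunctive queries on ordered pairs (Theorem~\ref{thm:positive}). These include domain, range, and direct and inverse image, whose decision problem was studied by Cantone and Schwartz \cite{CS91}. The same construction shows that a quantifier prefix can define a non-Boolean total operator preserving convexity exactly when it contains both quantifiers (Corollary~\ref{cor:prefix}).

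\begin{center}---------------\end{center}

Section~\ref{sec:syntax} fixes the languages and defines finitely witnessed operators. Section~\ref{sec:max} proves the maximality theorem and derives its consequences. The convex extensions are constructed in Section~\ref{sec:convex}, and Section~\ref{sec:concl} lists some open questions.

\section{Syntax and semantics of the extensions of \MLS}\label{sec:syntax}

We work in \textsf{ZFC}. The von Neumann universe is denoted by $\V$, and the rank of a set $a$ by $\rk{a}$. A \textsc{set operator} is a class function $F\colon\V^p\to\V$, with $p\geq1$. Thus, operators are always total.

The terms of \MLS are built from variables and $\es$ by means of $\cup$, $\cap$, and $\setminus$. An operator is \textsc{Boolean} if it is the function denoted by such a term. In the theory $\MLS+F$, terms may also involve $F$, and likewise for families of operators. A \textsc{conjunction} is a finite conjunction of literals
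\[
s=t,\qquad s\neq t,\qquad s\in t,\qquad s\notin t,
\]
where $s$ and $t$ are terms. A \textsc{set assignment} $M$ maps variables to sets; variables whose value is left unspecified are mapped to $\es$. We write $Mt$ for the value of a term $t$, and call $M$ a \textsc{model} of $\varphi$ if it makes $\varphi$ true.

A theory is \textsc{convex} if, for every conjunction $\varphi$ and all terms $s_1,t_1,\dots,s_k,t_k$ with $k\geq1$,
\begin{equation}\label{eq:convex}
\text{each } \varphi\wedge s_i\neq t_i \text{ is satisfiable}
\quad\Longrightarrow\quad
\varphi\wedge\bigwedge_{i=1}^k s_i\neq t_i \text{ is satisfiable.}
\end{equation}
Compound terms can be named by fresh variables, so this is equivalent to the usual definition with flat literals and equalities between variables. By the main theorem of \cite{CDM21}, \MLS is convex. Hence so is $\MLS+F$ for every Boolean $F$.

An \textsc{embedding} of a set $W$ is an injective map $f\colon W\to\V$ such that
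\[
a\in b\iff f(a)\in f(b),\qquad\text{for all } a,b\in W.
\]
Let $Q$ be a relation on $\V$ and let $(a_1,\dots,a_k)\in Q$. A \textsc{witness} for this tuple is a finite set $W\supseteq\{a_1,\dots,a_k\}$ such that $(f(a_1),\dots,f(a_k))\in Q$ for every embedding $f$ of $W$. The relation $Q$ is \textsc{finitely witnessed} if each of its tuples has a witness. An operator $F$ is \textsc{finitely witnessed} if at least one of the relations
\[
u\in F(x_1,\dots,x_p)\qquad\text{and}\qquad u\notin F(x_1,\dots,x_p)
\]
is finitely witnessed.

Given a word $\pi$ over $\{\exists,\forall\}$, we say that $F$ \textsc{has prefix} $\pi$ if $u\in F(x_1,\dots,x_p)$ is equivalent to a prenex formula with prefix $\pi$ whose atoms are memberships and equalities between variables. A relation defined by an existential formula of this kind is finitely witnessed: collect the values of the free and of the quantified variables. So an operator with a prefix in $\exists^*$ or in $\forall^*$ is finitely witnessed. Examples are $\{x\}$, $\mathscr{P}(x)$, $\bigcup x$, $\{u\in x\mid y\in u\}$, and the relative intersection
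\[
I(x,y)\coloneqq\{u\in x\mid(\forall v)(v\in y\rightarrow u\in v)\}.
\]
The transitive closure is finitely witnessed as well, by finite membership chains.

We will need the following fact. Its proof is the usual realization of an acyclic graph by tagged sets (see, e.g., \cite{COP01}).

\begin{lemma}\label{lem:extend}
If $W$ is finite and $Z$ is transitive, then every embedding $f$ of $W\cap Z$ extends to an embedding of $W$.
\end{lemma}
\begin{proof}
Take an infinite ordinal $\lambda$ above the ranks of the values of $f$, and distinct sets $\tg_w$ of rank $\lambda$, for $w\in W\setminus Z$. For such $w$, put by $\in$-recursion
\[
f(w)\coloneqq\{f(w')\mid w'\in w\cap W\}\cup\{\tg_w\}.
\]
Old values have rank below $\lambda$ and new values have rank above $\lambda$. Hence $\tg_w$ is not a value, and $f(w)$ is the only value to which it belongs. It follows that $f$ is injective, and that $f(w')\in f(w)\iff w'\in w$ whenever $w\notin Z$. If $w\in Z$ and $w'\notin Z$, then $w'\notin w$ by transitivity, and $f(w')\notin f(w)$ by comparing ranks.
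\end{proof}

\section{Maximality of \MLS}\label{sec:max}

We aim to show that the Boolean operators are the only finitely witnessed ones that preserve convexity. Arguing by contradiction, we fix an operator $F$ of arity $p$ such that:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $F$ is finitely witnessed;
\item\label{C2} $\MLS+F$ is convex;
\item\label{C3} $F$ is not Boolean.
\end{enumerate}
By \ref{C1}, one of the relations $u\in F(\bar x)$ and $u\notin F(\bar x)$ is finitely witnessed. We call it $Q(u,\bar x)$, and we call the other one $P(u,\bar x)$. Both are literals of $\MLS+F$.

The \emph{place} of a tuple $(c,b_1,\dots,b_p)$ is the set $\{l\mid c\in b_l\}$. Some $\sigma\subseteq\{1,\dots,p\}$ must be the place both of a tuple in $P$ and of a tuple in $Q$. Otherwise, the truth of $c\in F(\bar b)$ would depend only on the place. It would be false for the empty place, because $F(\bar b)\cup b_1\cup\dots\cup b_p$ is a set. Then $F$ would be a fixed union of Venn regions of its arguments, against \ref{C3}. We fix such a $\sigma$ for the rest of the proof.

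\subsubsection*{Proof overview}

We work with \emph{ladders}, that is, descending membership chains in which all the other memberships between the terms are prescribed too. Since $Q$ is finitely witnessed, there is a ladder that passes through $\bar x$, then through $u$, and forces $Q(u,\bar x)$. We will contradict this by showing that, however its part below $u$ is chosen, such a ladder is consistent with $P(u,\bar x)$.

The main tool is an exchange principle, obtained by applying convexity to two copies of a conjunction that share a single variable.

\begin{example}\label{ex:main}
Let $F(x)\coloneqq\{u\in x\mid(\forall v,w\in u)\ v\notin w\}$. The conjunction
\[
u\in F(x)\ \wedge\ u'\in F(x')\ \wedge\ a\in u\cup u'
\]
implies $a\cap u=\es\ \vee\ a\cap u'=\es$. It holds, with the second disjunct false, for
\[
a=u'=\{\es\},\qquad u=\{a\},\qquad x=\{u\},\qquad x'=\{u'\}.
\]
By symmetry the first disjunct is not implied either, so $\MLS+F$ is not convex. \qed
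\end{example}

In this example the shared variable $a$ lies one level below $u$. For a general operator it may have to lie arbitrarily deep, and the difficulty is to find two suitable models that give it \emph{exactly the same value}. Ladders solve this problem. Each of them has a canonical model, in which the value of a variable depends only on the part of the ladder below it. Moreover, if any model of the ladder satisfies $P$, then the canonical one does.

\subsubsection*{Proof details}

We begin with two consequences of \ref{C2}. The first is a variant of the cardinality criterion of \cite[Lemma~3.1]{CDM21}.

\begin{lemma}\label{lem:large}
If $\varphi\wedge t\neq\es$ is satisfiable, then for every $k\geq1$ the conjunction $\varphi$ has a model $M$ with $|Mt|\geq k$.
\end{lemma}
\begin{proof}
Add to $\varphi$ literals stating that $k$ fresh variables $y_1,\dots,y_k$ are pairwise disjoint. Each literal $y_i\cap t\neq\es$ is consistent with the resulting conjunction. By \eqref{eq:convex}, they can be satisfied together.
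\end{proof}

The second is the exchange principle.

\begin{lemma}\label{lem:exchange}
Let $a$ be a variable, let $s,t$ be terms, and let $M,N$ be models of a conjunction $\varphi$ such that
\[
Ma=Na,\qquad Ma\in Ms,\qquad Nt\neq\es.
\]
Then $\varphi\wedge a\in s\wedge t\neq\es$ is satisfiable.
\end{lemma}
\begin{proof}
Obtain $\varphi',s',t'$ by replacing each variable other than $a$ with a fresh primed copy, and let
\[
\psi\ \coloneqq\ \varphi\ \wedge\ \varphi'\ \wedge\ a\in s\cup s'.
\]
Since $Ma=Na$, we may use $N$ on the unprimed variables and $M$ on the primed ones. This satisfies $\psi\wedge t\neq\es$. Symmetrically, $\psi\wedge t'\neq\es$ is satisfiable. By \eqref{eq:convex}, some model of $\psi$ makes both $t$ and $t'$ nonempty. It satisfies $a\in s$ or $a\in s'$, and the corresponding copy gives the required model.
\end{proof}

A \textsc{ladder} of length $n\geq0$ is a sequence $A=(A_1,\dots,A_n)$ such that
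\[
j-1\in A_j\subseteq\{0,\dots,j-1\},\qquad\text{for } 1\leq j\leq n.
\]
We set $A_0\coloneqq\es$ and, if $n\geq1$, $A^-\coloneqq(A_1,\dots,A_{n-1})$. With $A$ we associate the following terms and conjunction, in the variables $z_0,\dots,z_n$:
\[
r_j\coloneqq\Big(\bigcap_{i\in A_j}z_i\Big)\setminus\Big(\bigcup_{i<j,\ i\notin A_j}z_i\Big)\quad(1\leq j\leq n),
\qquad\quad
\delta_A\coloneqq\bigwedge_{j=1}^n z_j\in r_j.
\]
Every model $M$ of $\delta_A$ satisfies $Mz_n\in\dots\in Mz_0$. By foundation, these values are distinct and
\begin{equation}\label{eq:diagram}
Mz_j\in Mz_i\iff i\in A_j,\qquad\text{for all } 0\leq i,j\leq n.
\end{equation}
For any set $c$, define the assignment $K_A^c$ by downward recursion:
\[
K_A^c z_n\coloneqq c,\qquad K_A^c z_i\coloneqq\{K_A^c z_j\mid i\in A_j\}\quad(i<n).
\]
Its values form a membership chain, so they are distinct, and therefore $K_A^c\models\delta_A$. The \textsc{canonical model} of $A$ is $K_A\coloneqq K_A^{\es}$. Two properties are immediate from the definition:
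\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} the set $\{K_Az_0,\dots,K_Az_n\}$ is transitive, and in particular its members are finite;
\item\label{K2} the value $K_Az_d$ depends only on $n$ and on the sets $A_j\cap\{d,\dots,n-1\}$ with $j>d$.
\end{enumerate}

The next lemma says that a ladder cannot force a term to be empty, unless the term is always empty. The term may involve $F$ and the variables $z_i$.

\begin{lemma}\label{lem:free}
If $t\neq\es$ is satisfiable, then so is $\delta_A\wedge t\neq\es$, for every ladder $A$.
\end{lemma}
\begin{proof}
We use induction on the length $n$ of $A$, the case $n=0$ being trivial. Let $N\models\delta_{A^-}\wedge t\neq\es$, and let $M\coloneqq K_A^c$ with $c\coloneqq Nz_n$. Apply Lemma~\ref{lem:exchange} with $\varphi=\delta_{A^-}$, $a=z_n$, and $s=r_n$.
\end{proof}

We now place the arguments of $P$ and $Q$ on a ladder. A \textsc{head} is a ladder $H$ of some length $m$, together with distinct indices $i_1,\dots,i_p<m$ such that $\{l\mid i_l\in H_m\}=\sigma$. Relative to a head, we write
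\[
u\coloneqq z_m\qquad\text{and}\qquad\bar x\coloneqq(z_{i_1},\dots,z_{i_p}).
\]
We denote by $r_m^P$ the term $r_m\cap F(\bar x)$ if $P$ is the relation $u\in F(\bar x)$, and the term $r_m\setminus F(\bar x)$ otherwise. Thus $u\in r_m^P$ is equivalent to $u\in r_m\wedge P(u,\bar x)$. A ladder \emph{extends} $H$ if it has $H$ as an initial segment.

\begin{lemma}\label{lem:head}
For every head $H$, both $\delta_H\wedge P(u,\bar x)$ and $\delta_H\wedge Q(u,\bar x)$ are satisfiable.
\end{lemma}
\begin{proof}
Take $(c,b_1,\dots,b_p)\in P$ of place $\sigma$. Assign $b_l$ to $z_{i_l}$. To every other $z_i$ with $i<m$, assign $\{c\}$ if $i\in H_m$, and $\es$ otherwise. Then $c$ belongs to the value of $r_m^P$. By Lemma~\ref{lem:free}, the conjunction $\delta_{H^-}\wedge r_m^P\neq\es$ has a model. Since $z_m$ does not occur in this conjunction, we can assign to $z_m$ a member of the value of $r_m^P$. The proof for $Q$ is the same.
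\end{proof}

\begin{lemma}\label{lem:bad}
There are a head $H$ and a ladder $B$ extending $H$ such that $\models\delta_B\longrightarrow Q(u,\bar x)$.
\end{lemma}
\begin{proof}
Heads exist: take $m=p+1$ and $i_l=l-1$, let the $j$-th entry be $\{j-1\}$ for $j\leq p$, and let the last entry be $\{p\}\cup\{l-1\mid l\in\sigma\}$. Lemma~\ref{lem:head} then gives a tuple $(c,b_1,\dots,b_p)\in Q$ of place $\sigma$ in which the $b_l$ are distinct and have rank greater than $\rk{c}$.

List a witness for this tuple as $w_0,\dots,w_q$, without repetitions and by non-increasing rank. Then $w_j\in w_i$ implies $i<j$. We can therefore define a ladder $B$ of length $2q$ by
\[
B_{2j-1}\coloneqq\{2j-2\},\qquad B_{2j}\coloneqq\{2j-1\}\cup\{2i\mid w_j\in w_i\}\qquad(1\leq j\leq q).
\]
Let $c=w_k$ and $b_l=w_{k_l}$, so that $k_l<k$. The first $2k$ entries of $B$, with the indices $i_l\coloneqq2k_l$, form a head $H$. If $M\models\delta_B$, then by \eqref{eq:diagram} the map $w_j\mapsto Mz_{2j}$ is an embedding of the witness. Hence $M\models Q(u,\bar x)$.
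\end{proof}

From now on, $H$ is the head given by Lemma~\ref{lem:bad} and $m\geq1$ is its length. A ladder $A$ extending $H$ is \textsc{good} if $\delta_A\wedge P(u,\bar x)$ is satisfiable. This can be tested on the canonical model.

\begin{lemma}\label{lem:canonical}
If $A$ is good, then $K_A\models P(u,\bar x)$.
\end{lemma}
\begin{proof}
Let $M\models\delta_A\wedge P(u,\bar x)$, and let $Z$ be the transitive set in \ref{K1}. By \eqref{eq:diagram}, the map $K_Az_i\mapsto Mz_i$ is an embedding of $Z$. Suppose that $(K_Au,K_A\bar x)\in Q$, with witness $W$. By Lemma~\ref{lem:extend}, the restriction of our map to $W\cap Z$ extends to an embedding of $W$. Hence $(Mu,M\bar x)\in Q$, a contradiction.
\end{proof}

We come to the central step.

\begin{lemma}\label{lem:good}
Every ladder extending $H$ is good.
\end{lemma}
\begin{proof}
Suppose not. Among the counterexamples of least length $n$, choose $A$ so that
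\[
h\coloneqq\min A_n
\]
is as large as possible. By Lemma~\ref{lem:head}, we have $n>m$.

Let $r_1,\dots,r_n$ be the terms associated with $A$. Put $\rho_m\coloneqq r_m^P$ and $\rho_j\coloneqq r_j$ for $j\neq m$, and let $\gamma_j$ be the literal $z_j\in\rho_j$. Then $\delta_A\wedge P(u,\bar x)$ is equivalent to $\gamma_1\wedge\dots\wedge\gamma_n$. Only the variables $z_0,\dots,z_{j-1}$ occur in $\rho_j$. Since $A$ is not good, it follows that
\begin{equation}\label{eq:unsat}
\gamma_1\wedge\dots\wedge\gamma_{n-1}\wedge r_n\neq\es\quad\text{is unsatisfiable.}
\end{equation}

\paragraph{Case 1: $h=n-1$.}
Here $r_n=z_{n-1}\setminus(z_0\cup\dots\cup z_{n-2})$. Let $\varphi\coloneqq\gamma_1\wedge\dots\wedge\gamma_{n-2}$. The shorter ladder $A^-$ is good, so by Lemma~\ref{lem:canonical} the assignment $N\coloneqq K_{A^-}$ satisfies $\varphi\wedge\rho_{n-1}\neq\es$. By \ref{K1}, the set $U\coloneqq Nz_0\cup\dots\cup Nz_{n-2}$ is finite.

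Lemma~\ref{lem:large} gives a model $M$ of $\varphi$ with $|M\rho_{n-1}|>2^{|U|}$. Choose $c\in M\rho_{n-1}$ with $c\not\subseteq U$. The variable $z_{n-1}$ occurs neither in $\varphi$ nor in $\rho_{n-1}$, so we may reset its value to $c$ in both $M$ and $N$. Now $M\models z_{n-1}\in\rho_{n-1}$ and $N\models r_n\neq\es$. Lemma~\ref{lem:exchange}, with $a=z_{n-1}$, contradicts \eqref{eq:unsat}.

\medskip

The remaining cases rest on the following observation.

\medskip\noindent
\emph{Claim. Let $\max(m,h+1)\leq d\leq n-1$. No assignment $N$ with $Nz_d=K_Az_d$ satisfies all the literals $\gamma_j$ with $1\leq j\leq n$ and $j\neq d$.}

\smallskip

To see this, let $A'$ be obtained from $A$ by replacing $A_n$ with $A_n\cap\{d,\dots,n-1\}$. This is a ladder extending $H$, and $\min A'_n>h$, so it is good by the choice of $A$. By Lemma~\ref{lem:canonical}, the assignment $M\coloneqq K_{A'}$ satisfies $\gamma_1,\dots,\gamma_{n-1}$. By \ref{K2}, we have $Mz_d=K_Az_d$. If $N$ existed, it would satisfy $r_n\neq\es$, and we could apply Lemma~\ref{lem:exchange} with
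\[
\varphi=\bigwedge_{j<n,\ j\neq d}\gamma_j,\qquad a=z_d,\qquad s=\rho_d,\qquad t=r_n.
\]
This would contradict \eqref{eq:unsat}, so the Claim holds.

\paragraph{Case 2: $h<m$.}
The assignment $K_A$ satisfies $\delta_A$, hence every $\gamma_j$ with $j\neq m$. This contradicts the Claim for $d=m$.

\paragraph{Case 3: $m\leq h\leq n-2$ and $h\in A_{h+2}$.}
Delete the index $h+1$: drop the entry $A_{h+1}$, remove $h+1$ from the other entries, and lower all larger indices by one. Since $h\in A_{h+2}$, the result is a ladder. It extends $H$ and has length $n-1$, so it is good.

Let $N$ be its canonical model, with the variables given back their original names. Then $N\models P(u,\bar x)$ by Lemma~\ref{lem:canonical}, and
\begin{equation}\label{eq:deleted}
Nz_j\in Nz_i\iff i\in A_j
\end{equation}
for all $i,j\neq h+1$. For $j\geq h+2$ we have $Nz_j=K_Az_j$, as both sides obey the same recursion. Set $Nz_{h+1}\coloneqq K_Az_{h+1}$. Then \eqref{eq:deleted} also holds for $i=h+1$ and $j\geq h+2$. Thus $N$ satisfies every $\gamma_j$ with $j\neq h+1$, contradicting the Claim for $d=h+1$.

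\paragraph{Case 4: $m\leq h\leq n-2$ and $h\notin A_{h+2}$.}
Since $h\in A_n$, we have $h+2\leq n-1$. Let $A''$ be obtained from $A$ by adding $h$ to $A_{h+2}$. It extends $H$ and has the same length and last entry as $A$. If it were not good, it could have been chosen in place of $A$, and this is excluded by Case~3. So $A''$ is good.

By Lemma~\ref{lem:canonical}, the assignment $N\coloneqq K_{A''}$ satisfies every $\gamma_j$ with $j\neq h+2$. By \ref{K2}, we have $Nz_{h+2}=K_Az_{h+2}$. This contradicts the Claim for $d=h+2$.

\medskip

The four cases are exhaustive, so no counterexample exists.
\end{proof}

The ladder $B$ of Lemma~\ref{lem:bad} extends $H$ and is not good, which contradicts Lemma~\ref{lem:good}. Hence no operator satisfies \ref{C1}--\ref{C3}. Together with the convexity of \MLS, this gives:

\begin{theorem}\label{thm:main}
Let $F$ be a total, finitely witnessed set operator, for instance one with a prefix in $\exists^*$ or in $\forall^*$. Then $\MLS+F$ is convex if and only if $F$ is Boolean.
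\end{theorem}

\subsection{Consequences of maximality}

Theorem~\ref{thm:main} applies directly to the singleton, powerset, general union, and transitive closure. The theory \MLSI of \cite{CDM21} needs one more step. Its atom $x=\bigcap y$ requires $y\neq\es$, so $\bigcap$ is not total.

\begin{corollary}
The theory \MLSI is not convex.
\end{corollary}
\begin{proof}
The operator $I$ of Section~\ref{sec:syntax} is not Boolean. Indeed, $\es$ belongs to $I(\{\es\},\es)$ but not to $I(\{\es\},\{\{\{\es\}\}\})$, although the place is the same in both cases. Hence $\MLS+I$ is not convex. After naming subterms, we may assume that in a counterexample $I$ occurs only in conjuncts $w=I(x,y)$. These can be eliminated by means of fresh variables, since
\[
\models\ w=I(x,y)\ \longleftrightarrow\ (\exists y',y'')\big(x=\textstyle\bigcap y'\ \wedge\ y''=y\cup y'\ \wedge\ w=\bigcap y''\big).\qedhere
\]
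\end{proof}

Allowing case splits of bounded width does not help.

\begin{corollary}
Let $F$ be a finitely witnessed, non-Boolean set operator. For every $n\geq2$, some conjunction of $\MLS+F$ with $O(n)$ literals implies a disjunction of $n$ equalities, but no disjunction of $n-1$ of them.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, some conjunction $\varphi$ implies a disjunction $e_1\vee\dots\vee e_k$ of equalities, with $k\geq2$, but no proper subdisjunction of it. Let $\psi\coloneqq\varphi\wedge\bigwedge_{i\geq3}\neg e_i$. Let $r$ and $s$ be the symmetric differences of the two sides of $e_1$ and of $e_2$, respectively. Each of $r,s$ is nonempty in some model of $\psi$, but no model of $\psi$ makes both nonempty.

Take $n-1$ copies $(\psi_i,r_i,s_i)$ on disjoint variables, and put
\[
t_1\coloneqq r_1,\qquad t_j\coloneqq s_{j-1}\cup r_j\quad(1<j<n),\qquad t_n\coloneqq s_{n-1}.
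\]
Each copy contributes elements to at most one $t_j$, so $\bigwedge_i\psi_i$ implies $\bigvee_j t_j=\es$. Given $j$, make $r_i$ nonempty for $i<j$ and $s_i$ nonempty for $i\geq j$. Then all the terms other than $t_j$ are nonempty.
\end{proof}

The same argument classifies the universally definable properties of a single set. For a class $P$, let $\MLS+P$ be the extension of \MLS with atoms $P(x)$.

\begin{theorem}
Let $P$ be a class of sets whose complement is finitely witnessed. Then $\MLS+P$ is convex if and only if $P$ is empty, or $P=\{\es\}$, or $P=\V$.
\end{theorem}
\begin{proof}
The three listed classes are defined by \MLS-literals. Conversely, assume that $\MLS+P$ is convex, that $P$ has a nonempty member, and that $c\notin P$. Lemmas~\ref{lem:large} and~\ref{lem:exchange} use only convexity, so they still hold. Call a ladder $A$ good if $\delta_A\wedge P(z_0)$ is satisfiable. Lemma~\ref{lem:canonical} holds with the same proof.

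By Lemma~\ref{lem:extend}, a witness for $c\notin P$ remains a witness when it is intersected with the transitive closure of $\{c\}$. We may thus take $w_0=c$ in the construction of Lemma~\ref{lem:bad}, and we obtain a ladder that is not good.

On the other hand, the ladders of lengths $0$ and $1$ are good, since $P$ has a nonempty member. For $n\geq2$, repeat the proof of Lemma~\ref{lem:good} with $m=0$, with $\rho_j=r_j$ for all $j\geq1$, and with the further literal $\gamma_0\coloneqq P(z_0)$ included throughout. Case~2 does not arise, and the variable $z_0$ is never reset or deleted. So every ladder is good, a contradiction.
\end{proof}

For instance, the predicates ``$x$ is transitive'' and ``$x$ is an ordinal'' both destroy convexity.

\section{Convex extensions of \MLS}\label{sec:convex}

We now show that Theorem~\ref{thm:main} fails as soon as one quantifier alternation is allowed.

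Let $\pair{a}{b}\coloneqq\{\{a\},\{a,b\}\}$. A \emph{pair term} is built from variables by means of $\pair{\cdot}{\cdot}$; a single variable counts as a pair term. A \textsc{query operator} has the form
\begin{equation}\label{eq:query}
F(x_1,\dots,x_p)=\Big\{u\ \Big|\ (\exists v_1,\dots,v_q)\bigwedge_{j=1}^d\tau_j\in x_{l_j}\Big\},
\end{equation}
where the $\tau_j$ are pair terms in $u,v_1,\dots,v_q$, and each of these variables occurs in some $\tau_j$. Its value is included in any transitive set that includes its arguments. The operator is \textsc{connected} if the graph on $\{1,\dots,d\}$ that joins $j$ and $j'$ when $\tau_j$ and $\tau_{j'}$ share a variable is connected. Examples are
\begin{align*}
\mathsf{dom}(x)&=\{u\mid(\exists v)\,\pair{u}{v}\in x\},&
x[y]&=\{u\mid(\exists v)(\pair{v}{u}\in x\wedge v\in y)\},\\
\mathsf{ran}(x)&=\{u\mid(\exists v)\,\pair{v}{u}\in x\},&
x^{-1}[y]&=\{u\mid(\exists v)(\pair{u}{v}\in x\wedge v\in y)\}.
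\end{align*}
The arguments are arbitrary sets, and need not consist of pairs.

Let \MLSQ be the extension of \MLS with all connected query operators and with the operator
\[
E(x)\coloneqq\{u\in x\mid\es\in u\}.
\]
To prove that \MLSQ is convex, we merge finitely many models into one. The construction combines the disjoint union used for flat sets in \cite{BHK}, the idea from \cite{CDM21} that one model should dictate all memberships between variables, and the folklore fact that connected queries distribute over disjoint unions. The additional task is to preserve ordered pairs without creating accidental ones.

Let $M_1,\dots,M_k$ be models of a conjunction $\varphi$, with $M_i\models s_i\neq t_i$. By naming terms, we may assume that the left-hand side of each membership or non-membership literal is a variable. Let $X$ consist of all the variables involved and of a fresh variable $e$, with $M_ie\coloneqq\es$ for all $i$. Fix a transitive set $T$ having every $M_ix$, for $x\in X$, as a member.

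Choose an ordinal $\lambda$ above the ranks of all pairs $\pair{i}{a}$ with $1\leq i\leq k$ and $a\in T$, and define the \emph{tags}
\[
\tg_{i,a}\coloneqq\{\lambda,\ \lambda+1,\ \pair{i}{a}\}\cup(a\cap\{\es\}).
\]
Tags are pairwise distinct, have the same rank, and have at least three members. Also, $\es\in\tg_{i,a}$ if and only if $\es\in a$.

We define sets $C_i(a)$ of \emph{copies} of each $a\in T$, together with an assignment $M^*$ on $X$:
\begin{align}
C_i(a)&\coloneqq\{\tg_{i,a}\}
\ \cup\ \{\pair{b'}{c'}\mid a=\pair{b}{c},\ b'\in C_i(b),\ c'\in C_i(c)\}\notag\\
&\qquad\qquad\cup\ \{M^*x\mid i=1,\ x\in X,\ M_1x=a\},\label{eq:copies}\\
M^*x&\coloneqq\bigcup_{i=1}^k\ \bigcup_{a\in M_ix}C_i(a).\label{eq:merged}
\end{align}
This is a legitimate recursion. One first defines $C_i$ for $i\geq2$, and then $C_1$, in each case by recursion on $\rk{a}$. When $M_1x=a$, the value $M^*x$ involves $C_1$ only at members of $a$.

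\begin{lemma}\label{lem:copies}
\begin{enumerate}[label=(\alph*)]
\item\label{cop:a} $\pair{b'}{c'}\in C_i(a)$ if and only if $a=\pair{b}{c}$ for some $b,c$ with $b'\in C_i(b)$ and $c'\in C_i(c)$.
\item\label{cop:b} The sets $C_i(a)$, for $1\leq i\leq k$ and $a\in T$, are nonempty and pairwise disjoint.
\item\label{cop:c} If $a'\in C_i(a)$, then $\es\in a'\iff\es\in a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The three kinds of copies in \eqref{eq:copies} are mutually exclusive. A tag is not an ordered pair, since it has at least three members. A value $M^*x$ either is empty or has a tag as a member. Hence it is not a tag, since tags are nonempty and of equal rank. Nor is it an ordered pair, since an ordered pair is nonempty and its members have at most two elements. This proves \ref{cop:a}.

For \ref{cop:b}, we show by induction on the rank of a copy $a'\in C_i(a)$ that $a'$ determines $i$ and $a$. This is clear for tags. For ordered pairs, it follows from \ref{cop:a} and the inductive hypothesis. Finally, let $a'=M^*x$ be of the third kind, with $i=1$ and $a=M_1x$. The only tag in any $C_j(b)$ is $\tg_{j,b}$, so \eqref{eq:merged} gives $a=\{b\in T\mid\tg_{1,b}\in a'\}$.

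Statement \ref{cop:c} holds for tags by construction. It holds for ordered pairs because $\es$ belongs to no ordered pair. For the third kind, note that $\es=M^*e\in C_1(\es)$. So, by \ref{cop:b}, we have $\es\in M^*x$ if and only if $\es\in M_1x$.
\end{proof}

Next we extend \eqref{eq:merged} from variables to terms.

\begin{lemma}\label{lem:terms}
For every \MLSQ-term $t$ with variables in $X$, each $M_it$ is included in $T$ and
\[
M^*t=\bigcup_{i=1}^k\ \bigcup_{a\in M_it}C_i(a).
\]
\end{lemma}
\begin{proof}
We use induction on $t$. The inclusions follow from the transitivity of $T$. The equation is preserved by the Boolean operators, by Lemma~\ref{lem:copies}\ref{cop:b}, and by $E$, by Lemma~\ref{lem:copies}\ref{cop:c}. So let $t=F(y_1,\dots,y_p)$, where $F$ is a connected operator as in \eqref{eq:query} and the terms $y_l$ satisfy the statement.

\smallskip\noindent\emph{Proof of $\supseteq$.}
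Let $a\in M_it$ and $a'\in C_i(a)$. Take a valuation $g$ of $u,v_1,\dots,v_q$ such that $g(u)=a$ and $g(\tau_j)\in M_iy_{l_j}$ for all $j$. The values under $g$ of all subterms of the $\tau_j$ lie in $T$. Put $g'(u)\coloneqq a'$, and $g'(v)\coloneqq\tg_{i,g(v)}$ for the other variables $v$. By induction on subterms,
\[
g'(\tau_j)\in C_i(g(\tau_j))\subseteq M^*y_{l_j}.
\]
Hence $a'\in M^*t$.

\smallskip\noindent\emph{Proof of $\subseteq$.}
Let $g'$ be a valuation with $g'(\tau_j)\in M^*y_{l_j}$ for all $j$. Then $g'(\tau_j)\in C_{i_j}(a_j)$ for some $i_j$ and some $a_j\in M_{i_j}y_{l_j}$. By Lemma~\ref{lem:copies}\ref{cop:a}, the value of each subterm of $\tau_j$ is a copy with the same index $i_j$. By Lemma~\ref{lem:copies}\ref{cop:b} and connectedness, all the $i_j$ are equal to a single index $i$.

For each variable $v$ of the query, including $u$, let $g(v)$ be the unique set with $g'(v)\in C_i(g(v))$. Induction on subterms, using \ref{cop:a} and \ref{cop:b} again, gives $g'(\tau_j)\in C_i(g(\tau_j))$. So $g(\tau_j)=a_j\in M_iy_{l_j}$ for all $j$. Therefore $g(u)\in M_it$, and $g'(u)$ belongs to $C_i(g(u))$.
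\end{proof}

By Lemmas~\ref{lem:copies}\ref{cop:b} and~\ref{lem:terms}, two terms are equal under $M^*$ exactly when they are equal under every $M_i$. Also, since $M^*x\in C_1(M_1x)$, we have
\[
M^*x\in M^*t\iff M_1x\in M_1t.
\]
Thus $M^*$ satisfies every literal of $\varphi$ and all the inequalities $s_i\neq t_i$. This establishes \eqref{eq:convex}, and we obtain:

\begin{theorem}\label{thm:positive}
The theory \MLSQ is convex. In particular, \MLS extended with domain, range, direct image, and inverse image on Kuratowski pairs is convex.
\end{theorem}

Connectedness cannot be omitted. The query operator $\{u\mid(\exists v)(u\in x\wedge v\in y)\}$ has prefix $\exists$ and is not Boolean, so it destroys convexity by Theorem~\ref{thm:main}.

The operator $E$ is not Boolean, since it is neither the identity nor constantly empty. It has both prefixes $\exists\forall$ and $\forall\exists$, because
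\begin{align*}
u\in E(x)&\iff(\exists v)(\forall w)\,(u\in x\wedge v\in u\wedge w\notin v)\\
&\iff(\forall v)(\exists w)\,\big(u\in x\wedge(w\in v\vee v\in u)\big).
\end{align*}
By adding vacuous quantifiers, it has every prefix in which both quantifiers occur. Theorems~\ref{thm:main} and~\ref{thm:positive} therefore yield a complete classification of prefixes.

\begin{corollary}\label{cor:prefix}
Let $\pi$ be a word over $\{\exists,\forall\}$. There is a total, non-Boolean set operator $F$ with prefix $\pi$ such that $\MLS+F$ is convex if and only if both $\exists$ and $\forall$ occur in $\pi$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Among total, finitely witnessed operators, the convexity theorem for \MLS cannot be improved: every non-Boolean one forces case splits of unbounded width. With one quantifier alternation, proper convex extensions appear, and the domain, range, and image operators can all be added together.

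Several questions remain. Our proof does not treat operators defined by Boolean combinations of existential and universal formulae, and we do not know whether Theorem~\ref{thm:main} extends to them. It would also be interesting to characterize the operators with a prefix in $\exists^*\forall^*$ that preserve convexity. This class contains the domain operator, which preserves it, and the Cartesian product, which does not \cite{CDM21}. Finally, we have not addressed the decision problem for \MLSQ. Its fragments inherit convexity, so any polynomial-time ones among them would be natural candidates for Nelson-Oppen combination.

\end{document}
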